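\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eff}{\mathrm{eff}}

\begin{document}
\title{Multinomial Regression on Subsets of Choices:\\
Exact Worst-Case Efficiency and a Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the limits of estimating a multinomial logit model with $d$ choices by smoothly combining maximum likelihood fits on subsets of at most $m$ choices. The pairwise estimator that initializes the iterative method of Fan, Okar and Shi is the simplest such procedure. We find the exact worst-case asymptotic efficiency of the best combination relative to full maximum likelihood. It is governed by the extremal problem of approximate inclusion--exclusion, and it tends to one if and only if $m/\sqrt d\to\infty$. An estimator with signed, model-independent weights attains it. If only $N\ge d^{22}$ subsets may be fitted, the worst-case efficiency is of order $\min\{1,m^2/d,m\log N/d\}$. Polynomially many fits therefore retain a constant share of the information in every model only if $m$ is at least of order $d/\log d$. For fixed $m$ and $\epsilon>0$, models with a bounded number of covariates already force efficiency $O(d^{-1+\epsilon})$.
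\end{abstract}

\section{Introduction}

\subsection{Motivation and Main Contributions}

When a multinomial logit (MNL) model has many choices, it is attractive to replace its likelihood by many small regressions that run in parallel. Fan, Okar and Shi (2024) do this in two stages. They obtain a consistent initial estimator from binomial logits of each choice against a reference choice. They then iterate Poisson regressions until the maximum likelihood estimator (MLE) is reached. The result is their iterative distributed computing (IDC) estimator.

A better first stage might make the second unnecessary. In their Section 3.5, Fan, Okar and Shi argue from independence of irrelevant alternatives that the binomial logits on all $d(d-1)/2$ pairs carry as much information as the full likelihood. They suggest combining these fits before taking a Newton step, and set the idea aside because of its cost. One could go further and fit triples, or all subsets of at most $m$ choices. We ask how much efficiency such fits can deliver by themselves.

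We allow every combination that is asymptotically linear in the subset scores, including optimal minimum distance and optimal GMM. Efficiency is the ratio of the asymptotic variance of the MLE to that of the combination, in the least favorable direction. As in Fan, Okar and Shi (2024), these variances are computed with $d$ fixed and the sample size diverging.

Our first and main contribution is the exact worst case over MNL models. Let $r(D,K)$ be the largest $r$ for which a polynomial $q$ of degree at most $K$ satisfies
\begin{equation}\label{eq:r}
q(0)=0,\qquad r\le q(t)\le1\quad\text{for }t=1,\dots,D,
\end{equation}
and let $\Phi(r)=4r/(1+r)^2$. The best combination of all fits on at most $m$ choices has worst-case efficiency exactly $\Phi(r(d-1,m-1))$, and
\[
\tanh^2\left(\frac{2(m-1)}{\sqrt{d-1}}\right)\le\Phi(r(d-1,m-1))\le\frac{4(m-1)^2}{d-1}.
\]
The critical subset size is thus $\sqrt d$. For the $400$ choices in the empirical illustration of Fan, Okar and Shi, the worst case is about $1\%$ with pairs, about $4\%$ with triples, and above $92\%$ with $m=21$. The value is attained by an estimator whose weights depend only on subset sizes and may be negative.

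Second, we limit the number of fits. For every $N$, there is one model in which any $N$ subsets of size at most $m$ give efficiency $O(m\log(Nd)/d)$. For $N\ge d^{22}$ we match this bound and the previous one, and the worst case has order
\[
\min\left\{1,\ \frac{m^2}{d},\ \frac{m\log N}{d}\right\}.
\]
Hence a scheme with polynomially many fits can guarantee constant efficiency only if some of its regressions have at least of order $d/\log d$ choices.

Third, the loss does not require many covariates. For pairs, five covariates suffice to approach the exact worst case. For every fixed $m$ and $\epsilon>0$, a number of covariates independent of $d$ forces efficiency $O(d^{-1+\epsilon})$.

These are worst-case results, and the hard models have very unequal choice probabilities. They concern combinations of ordinary subset likelihood fits. They do not restrict a later Newton step or IDC iteration, and they show how much such a step may have to recover.

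\subsection{Related Literature}

\paragraph{Estimation from subsets of choices}
McFadden (1978) establishes consistency under sampling of alternatives, and Hausman and McFadden (1984) compare subset and full fits to test the model. Begg and Gray (1984) study binomial logits against a reference and find high efficiency in the designs they examine; see also Rom and Cohen (1995). Wu et al.\ (2025) use such fits for distributed computing. Hastie and Tibshirani (1998) couple the probabilities from all pairs. Titsias (2016) maximizes the sum of all pairwise log-likelihoods, shows that this recovers the MLE when there are no covariates, and notes that larger subsets can be used. Ma and Collins (2018) show, for a fixed model, that a sampled ranking objective approaches efficiency as the number of sampled alternatives grows. Optimal weighting of component scores, including negative weights, is discussed by Lindsay, Yi and Sun (2011). To our knowledge, this literature does not determine the subset size or the number of fits needed for a given efficiency.

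\paragraph{Polynomial approximation}
Problem \eqref{eq:r}, its dual, and its square-root threshold are due to Linial and Nisan (1990), who ask how well low-order intersections determine the probability of a union. Equivalently, it is the problem of approximating the OR function (Nisan and Szegedy, 1994; Buhrman et al., 1999). We use the dual in the form of locally indistinguishable distributions (Bogdanov et al., 2016). Our trade-off between $m$ and $N$ parallels the degree--weight trade-offs of Bogdanov et al.\ (2019) and Huang and Viola (2022), and it uses the standard tools of random restriction and sampling. We claim no novelty for the polynomial estimates. The new step is the exact reduction, in both directions, between this problem and MNL efficiency.

\paragraph{Organization of the rest of this paper}
Section \ref{sec:model} defines the class of estimators, and Section \ref{sec:est} constructs the optimal one. Section \ref{sec:theory} gives the exact worst case. Section \ref{sec:var} treats few fits and few covariates, and Section \ref{sec:conc} concludes. Appendix \ref{app:not} records identities, and Appendix \ref{app:proofs} contains the proofs.

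\paragraph{Notations}
We assume $d\ge3$ and $2\le m\le d$, and write $D=d-1$, $K=m-1$ and $[d]=\{1,\dots,d\}$. Choices are indexed by $k$ and $l$. The family of subsets of $[d]$ with between $2$ and $m$ elements is $\A_m$. The symbol $\preceq$ denotes the order of quadratic forms, and logarithms are natural.

\section{Multinomial Logistic Regression}\label{sec:model}

Let $X\in\R^p$ be a covariate vector containing a constant, and let $M\ge1$ be an integer total count. Given $(X,M)$, the count vector $C\in\R^d$ is multinomial with $M$ trials and probabilities
\[
\pi_k=\frac{e^{\eta_k}}{\sum_{l=1}^de^{\eta_l}},\qquad\eta_k=X'\theta_k^*.
\]
We normalize $\theta_d=0$, so that $\theta\in\R^{Dp}$, and write $\pi(A)=\sum_{k\in A}\pi_k$.

\begin{assumption}\label{ass}
The data are $n$ independent copies of $(C,X,M)$. Moreover, $\E[M\|X\|^2]<\infty$ and $\E[XX']$ is nonsingular.
\end{assumption}

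A \emph{model} $P$ consists of a dimension $p$, a value $\theta^*$, and a law of $(X,M)$ satisfying this assumption.

\subsection{Maximum Likelihood on a Subset}

Given their total, the counts in $A\subseteq[d]$ again follow an MNL model. Its log-likelihood is, up to a constant,
\[
L_A(\theta)=\sum_{k\in A}C_k\Big(X'\theta_k-\log\sum_{l\in A}e^{X'\theta_l}\Big).
\]
Let $s_A=\nabla L_A(\theta^*)$ and $H_A=\E[s_As_A']$. The full score is $s=s_{[d]}$ and the Fisher information is $\I=H_{[d]}$.

Let $\widehat\theta_A$ maximize the sample average of $L_A$, and let $\widehat H_A$ be minus the Hessian of that average at $\widehat\theta_A$. Only differences of coefficients within $A$ are determined, but $\widehat H_A$ and $\widehat H_A\widehat\theta_A$ depend only on those differences. In terms of the differences, $L_A$ is concave, has nonsingular information, and has Hessian bounded by a multiple of $M\|X\|^2$. Standard likelihood theory (Newey and McFadden, 1994, Theorems 2.7 and 3.1) shows that a maximizer exists with probability tending to one, and that
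\begin{equation}\label{eq:std}
\widehat H_A\overset p\to H_A,\qquad
\sqrt n\,\widehat H_A(\widehat\theta_A-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^ns_{A,i}+o_p(1).
\end{equation}

\subsection{Combinations and Their Efficiency}

Let $\A$ be a family of subsets. We call $\widehat\theta$ an \emph{$\A$-combination} in the model $P$ if
\begin{equation}\label{eq:comb}
\sqrt n(\widehat\theta-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1),\qquad
\psi=\sum_{A\in\A}\Gamma_As_A,\qquad\sum_{A\in\A}\Gamma_AH_A=\mathrm{Id},
\end{equation}
for some nonrandom matrices $\Gamma_A$.

By the delta method, this covers every differentiable function of the fitted coefficients that returns $\theta$ when all fits agree with $\theta$. It also covers regular minimum distance, GMM and weighted composite likelihood estimators built from these fits or scores. The $\Gamma_A$ may depend on $P$, so weighting matrices may be estimated from the full data. The consistent initial estimator of Fan, Okar and Shi (2024) corresponds to $\A=\{\{k,d\}:k<d\}$.

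With $V=\E[\psi\psi']$, the \emph{efficiency} of $\widehat\theta$ is
\[
\min_{c\ne0}\frac{c'\I^{-1}c}{c'Vc}\in(0,1].
\]
Let $\eff(P,\A)$ be its supremum over all $\A$-combinations, or zero if there are none. Our main object is
\[
\eff^*(d,m)=\inf_P\eff(P,\A_m).
\]

\section{Signed Subset Estimator}\label{sec:est}

\subsection{The Estimator}

Given real weights $w_A$, define
\begin{equation}\label{eq:est}
\widehat\theta_w=\Big(\sum_Aw_A\widehat H_A\Big)^{-1}\sum_Aw_A\widehat H_A\widehat\theta_A.
\end{equation}
Each regression reports its coefficients and Hessian once, and the data are not used again. We use this estimator to show that the lower bounds are sharp, and make no claim about its running time.

Fix a positive probability vector $\pi$ and the inner product $\langle f,\tilde f\rangle=\sum_k\pi_kf_k\tilde f_k$ on $\R^d$. Let $\Pi_A$ be the orthogonal projection onto the vectors that vanish outside $A$ and have $\pi$-mean zero. Put $\Pi=\Pi_{[d]}$ and $G_w=\sum_Aw_A\Pi_A$. The first lemma is a form of the Kantorovich inequality.

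\begin{lemma}\label{lem:kant}
Let $0<\alpha\le\beta$, and suppose that $\alpha\Pi\preceq G_w\preceq\beta\Pi$ for every positive $\pi$. Then, in every model, $\widehat\theta_w$ is a combination of the subsets with $w_A\ne0$, and its efficiency is at least $\Phi(\alpha/\beta)$.
\end{lemma}

\subsection{Choice of the Weights}

The polynomials
\[
q_j(t)=1-\binom{D-t}{j}\Big/\binom Dj,\qquad j=1,\dots,K,
\]
form a basis of the polynomials of degree at most $K$ that vanish at zero. To $q=\sum_ja_jq_j$ we attach the weights
\begin{equation}\label{eq:w}
w_A=a_j\Big/\binom Dj\qquad\text{for }|A|=j+1.
\end{equation}
The next lemma controls $G_w$ for all choice probabilities at once, although the projections $\Pi_A$ do not commute.

\begin{lemma}\label{lem:dec}
For every positive $\pi$ there are positive semidefinite operators $\Delta_1,\dots,\Delta_D$ with $\sum_t\Delta_t=\Pi$ such that, for every $q$ as above, the weights \eqref{eq:w} satisfy
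\[
G_w=\sum_{t=1}^Dq(t)\Delta_t.
\]
\end{lemma}

To construct $\Delta_t$, remove the choices one at a time, each time with probabilities proportional to $\pi$. Then $\Delta_t$ is the expected information lost at the $t$th removal. The two lemmas reduce the choice of weights to problem \eqref{eq:r}, whose known properties we collect next.

\begin{lemma}\label{lem:poly}
(i) For each integer $\nu\ge1$ and $0<\delta\le1$ there is a polynomial $R$ of degree at most $\nu$ with $R(0)=0$, $0\le R\le1$ on $[0,1]$, and $R\ge\tanh^2(\nu\sqrt\delta)$ on $[\delta,1]$.

(ii) For $1\le K\le D$, we have $\tanh^2(K/\sqrt D)\le r(D,K)\le K^2/D$. Also $r(D,1)=1/D$, and $r(D,K)<1$ if $K<D$.

(iii) If $D\to\infty$ and $K^2/D$ stays bounded, then $\limsup r(D,K)<1$.
\end{lemma}

Negative weights matter here. If all $a_j\ge0$, then $q(1)/q(D)\le K/D$, because $q_j(1)=j/D$ and $q_j(D)=1$. As an example of signed weights, give weight $2$ to every triple and $-(d-3)$ to every pair. This corresponds to $q(t)=t(d-t)$.

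\section{Asymptotic Theory}\label{sec:theory}

\subsection{A Guarantee in Every Model}

\begin{theorem}\label{thm:upper}
Let $q$ attain $r(D,K)$ in \eqref{eq:r}, and let $w$ be given by \eqref{eq:w}. Under Assumption \ref{ass}, $\widehat\theta_w$ is an $\A_m$-combination with efficiency at least $\Phi(r(D,K))$.
\end{theorem}

The guarantee does not depend on $p$, on $\theta^*$, or on the distribution of $(X,M)$.

\subsection{The Matching Lower Bound}

Let $\omega$ be a finitely supported law of a pair $(\eta,\sigma)\in\R^D\times\{-1,0,1\}$, with $\sigma$ not identically zero. We read $\eta$ as a vector of log-odds against choice $d$, and put $g=1-\pi_d(\eta)$.

Define a model $P_\omega$ as follows. Draw $(\eta,\sigma)$ from the tilted law $\omega/(Z\pi_d)$, where $Z=\E_\omega[1/\pi_d]$, and let $U$ be an independent fair sign. The vector $X$ consists of a constant, affine coordinates of $\eta$ on the affine hull of its support, and $U$. Take $M=1$, and choose $\theta^*$ so that the log-odds equal $\eta$. Thus $U$ is a randomized treatment whose true coefficients are zero. The variable $\sigma$ is used only in the analysis: $P_\omega$ depends only on the marginal law of $\eta$.

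\begin{lemma}\label{lem:cert}
Suppose that
\begin{equation}\label{eq:orth}
\E_\omega\big[\sigma\,\pi_k/\pi(A)\big]=0\qquad\text{whenever }d\in A\in\A\text{ and }k\in A\setminus\{d\}.
\end{equation}
Then
\begin{equation}\label{eq:cert}
\eff(P_\omega,\A)\le\rho(\omega):=1-\frac{(\E_\omega[\sigma g])^2}{\E_\omega[\sigma^2g]\,\E_\omega[g]}.
\end{equation}
\end{lemma}

We apply the lemma to two populations, labelled by $\sigma=\pm1$. In the first, some choice always dominates the reference. In the second, this happens only with probability $r(D,K)$. Any $K$ log-odds nevertheless have the same joint law in both populations. The full score responds to the difference between them, while no subset score does.

\begin{theorem}\label{thm:main}
For all $d$ and $m$,
\[
\eff^*(d,m)=\Phi\big(r(d-1,m-1)\big).
\]
Moreover, for every $\epsilon>0$ there is a model with $M=1$, finitely supported covariates and $p\le d+1$ with the following property. Every $\A_m$-combination satisfies $c'\I^{-1}c/c'Vc\le\eff^*(d,m)+\epsilon$ for each of the $d-1$ coordinate vectors $c$ that select a coefficient of the randomized treatment $U$.
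\end{theorem}

The loss therefore falls on individual coefficients, and not only on a special contrast. The theorem also shows that optimal model-dependent weighting matrices do no better, in the worst case, than the fixed scalar weights of Theorem \ref{thm:upper}.

\begin{corollary}\label{cor}
(i) $\tanh^2(2K/\sqrt D)\le\eff^*(d,m)\le4K^2/D$.

(ii) $\eff^*(d,2)=4(d-1)/d^2$, and $\eff^*(d,m)<1$ for every $m<d$.

(iii) As $d\to\infty$, $\eff^*(d,m)\to0$ if and only if $m/\sqrt d\to0$, and $\eff^*(d,m)\to1$ if and only if $m/\sqrt d\to\infty$.
\end{corollary}

What the subset fits lack can be seen in the identity
\[
s=\sum_{k<l}(\pi_k+\pi_l)\,s_{\{k,l\}}.
\]
Pairwise scores do reproduce the full score, but with weights that vary across observations and involve the normalizing constant $\sum_ke^{\eta_k}$. The fixed effects that the IDC algorithm broadcasts in each round are estimates of this constant, after a logarithmic transformation and adjustment for $M$.

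\section{Variants of the Lower Bound}\label{sec:var}

\subsection{A Limited Number of Regressions}

At $m\approx\sqrt d$, the family $\A_m$ has superpolynomial size. The next theorem shows that no selection of polynomially many subsets can replace it.

\begin{theorem}\label{thm:N}
(i) For all $d$, $m$ and $N\ge1$ there is a model $P$ such that every $\A\subseteq\A_m$ with $|\A|\le N$ satisfies
\[
\eff(P,\A)\le\frac{40K\lceil\log(Nd)\rceil}{D}.
\]
(ii) If $N\ge d^{22}$, there are weights $w$, nonzero on at most $N$ members of $\A_m$, such that in every model $\widehat\theta_w$ has efficiency at least
\[
\frac1{120}\min\left\{1,\ \frac{K^2}D,\ \frac{K\log N}D\right\}.
\]
\end{theorem}

In part (i) the model is fixed first, so it does not help to select the subsets with knowledge of the truth. Part (i) and Corollary \ref{cor} show that part (ii) is sharp up to an absolute constant. We have not optimized the exponent $22$.

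\subsection{A Bounded Number of Covariates}

The hard models above may have $d+1$ covariates, whereas distributed methods are mainly intended for small $p$.

\begin{theorem}\label{thm:p}
(i) The infimum of $\eff(P,\A_2)$ over models with $p\le5$ equals $4(d-1)/d^2$.

(ii) For every $m\ge2$ and $\epsilon>0$ there are constants $p_0$ and $C_0$, depending only on $m$ and $\epsilon$, such that for every $d\ge m$ some model with $p\le p_0$ satisfies $\eff(P,\A_m)\le C_0d^{-1+\epsilon}$.
\end{theorem}

Since pairs alone guarantee efficiency $4(d-1)/d^2$, the exponent in part (ii) is optimal up to $\epsilon$.

\section{Conclusion}\label{sec:conc}

Combining subset likelihood fits is nearly efficient in every MNL model exactly when the subsets are much larger than $\sqrt d$. With polynomially many fits, even constant efficiency requires subsets of order $d/\log d$. Within this class, no refinement of the initial estimator of Fan, Okar and Shi (2024) by small regressions can replace their second stage in every model.

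Two questions remain open. One is the exact dependence on $d$ for a given small $p$ when $m\ge3$. The other is the worst case for a prescribed covariate distribution, such as the Gaussian.

\appendix
\section{Notations and Equalities}\label{app:not}

For $v,\tilde v\in\R^{Dp}$, put $f_k=X'v_k$ and $\tilde f_k=X'\tilde v_k$, with $f_d=\tilde f_d=0$. Direct calculation gives
\begin{align}
(\Pi_Af)_k&=1\{k\in A\}\Big(f_k-\sum_{l\in A}\frac{\pi_l}{\pi(A)}f_l\Big),\qquad
v's_A=\sum_kC_k(\Pi_Af)_k,\label{eq:A1}\\
\langle f,\Pi_Af\rangle&=\frac1{\pi(A)}\sum_{\{k,l\}\subseteq A}\pi_k\pi_l(f_k-f_l)^2.\label{eq:A2}
\end{align}
Given $(X,M)$, the variable $v's_A$ is a sum of $M$ independent centered terms. Hence
\begin{equation}\label{eq:A3}
\E[(v's_A)(\tilde v's_{\tilde A})]=\E\big[M\langle\Pi_Af,\Pi_{\tilde A}\tilde f\rangle\big].
\end{equation}
If $A\subseteq\tilde A$, the ranges of the projections are nested, so $\Pi_A\Pi_{\tilde A}=\Pi_A\preceq\Pi_{\tilde A}$. In particular, $\E[s_As']=H_A$, and every combination satisfies $\E[\psi s']=\mathrm{Id}$. Finally, $\Phi$ is increasing on $[0,1]$, with
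\[
r\le\Phi(r)\le4r,\qquad1-\Phi(r)=\Big(\frac{1-r}{1+r}\Big)^2,\qquad\Phi(\tanh^2x)=\tanh^2(2x).
\]

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Lemma \ref{lem:kant}:}
Let $H=\sum_Aw_AH_A$, and let $J$ be the variance of $\sum_Aw_As_A$. By \eqref{eq:A3}, the quadratic forms of $\I$, $H$ and $J$ are $\E[M\langle f,\Pi f\rangle]$, $\E[M\langle f,G_wf\rangle]$ and $\E[M\langle f,G_w^2f\rangle]$. Thus $H\succeq\alpha\I$ is invertible. By \eqref{eq:std}, $\widehat\theta_w$ satisfies \eqref{eq:comb} with $\Gamma_A=w_AH^{-1}$ and $V=H^{-1}JH^{-1}$.

The operator $G_w$ vanishes on constants and has eigenvalues in $[\alpha,\beta]$ on the range of $\Pi$. Therefore $G_w^2\preceq(\alpha+\beta)G_w-\alpha\beta\Pi$, and so $J\preceq(\alpha+\beta)H-\alpha\beta\I$. With $Y=\I^{1/2}H^{-1}\I^{1/2}$,
\[
\I^{1/2}V\I^{1/2}\preceq(\alpha+\beta)Y-\alpha\beta Y^2\preceq\frac{(\alpha+\beta)^2}{4\alpha\beta}\,\mathrm{Id}.
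\]
The last constant is $1/\Phi(\alpha/\beta)$.\qed

\paragraph{Proof of Lemma \ref{lem:dec}:}
We use the classical representation of logit choice by a race of exponential clocks. Give each choice $k$ an independent clock of rate $\pi_k$. Let $S(u)$ be the set of clocks that have not rung by time $u$. Then $\Pr(A\subseteq S(u))=e^{-u\pi(A)}$, whose integral is $1/\pi(A)$. By \eqref{eq:A2}, for arbitrary weights $w$ and all $f\in\R^d$,
\begin{equation}\label{eq:race}
\langle f,G_wf\rangle=\sum_{k<l}\pi_k\pi_l(f_k-f_l)^2\ \E\int_0^\infty\sum_{A:\{k,l\}\subseteq A\subseteq S(u)}w_A\,du.
\end{equation}

Let $S_t$ be the set left after $t$ clocks have rung. Given $S_t$, the process stays there for a mean time $1/\pi(S_t)$. A pair in $S_t$ lies in $\binom{D-t-1}{j-1}$ subsets of $S_t$ of size $j+1$. Applying \eqref{eq:race} to $w_A=1\{|A|=j+1\}$, and then \eqref{eq:A2} to $S_t$, yields
\[
\sum_{|A|=j+1}\Pi_A=\sum_{t=0}^{D-1}\binom{D-t-1}{j-1}\E[\Pi_{S_t}].
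\]
By Pascal's rule, the coefficient equals $\binom Dj(q_j(t+1)-q_j(t))$. The weights \eqref{eq:w} therefore give
\[
G_w=\sum_{t=0}^{D-1}\big(q(t+1)-q(t)\big)\E[\Pi_{S_t}]=\sum_{t=1}^Dq(t)\Delta_t,\qquad
\Delta_t=\E[\Pi_{S_{t-1}}-\Pi_{S_t}].
\]
The summation by parts uses $q(0)=0$ and $\Pi_{S_D}=0$, the latter because $S_D$ is a singleton. Since $S_t\subset S_{t-1}$, each $\Delta_t$ is positive semidefinite. Their sum telescopes to $\Pi$.\qed

\paragraph{Proof of Lemma \ref{lem:poly}:}
(i) For $\delta=1$ take $R(y)=y$. Otherwise let $\mathrm{Ch}_\nu$ be the Chebyshev polynomial of degree $\nu$, and put
\[
x(y)=\frac{1+\delta-2y}{1-\delta},\qquad
\chi=\mathrm{Ch}_\nu(x(0))=\cosh(2\nu\operatorname{artanh}\sqrt\delta),\qquad
R(y)=\frac{\chi-\mathrm{Ch}_\nu(x(y))}{\chi+1}.
\]
On $[0,\delta]$, $R$ increases from zero. On $[\delta,1]$, it lies between $(\chi-1)/(\chi+1)=\tanh^2(\nu\operatorname{artanh}\sqrt\delta)$ and one.

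(ii) For the lower bound take $q(t)=R(t/D)$, with $\nu=K$ and $\delta=1/D$. For the upper bound let $q$ attain $r=r(D,K)$, and put $\bar q(u)=\E[q(\mathrm{Bin}(D,u))]$. This polynomial has degree at most $K$ and maps $[0,1]$ into $[0,1]$. Markov's inequality for such polynomials states that $|\bar q'|\le K^2$ on $[0,1]$. Since $\bar q'(0)=Dq(1)\ge Dr$, we get $r\le K^2/D$. For $K=1$, $q(t)=t/D$ attains this bound. If $r=1$, the nonzero polynomial $q-1$ has $D$ roots, so $K\ge D$.

(iii) Suppose $K^2/D\le c$. Fix $y>0$ and put $\delta=y/D$. On $[\delta,1]$ we have $0\le1-\bar q\le1-r+e^{-y}$, while $1-\bar q(0)=1$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $K$ that is bounded by one on $[\delta,1]$ is at most $\cosh(2K\operatorname{artanh}\sqrt\delta)$ at zero. Hence
\[
\liminf(1-r)\ge\frac1{\cosh(2\sqrt{cy})}-e^{-y},
\]
which is positive for large $y$.\qed

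\paragraph{Proof of Theorem \ref{thm:upper}:}
Lemma \ref{lem:dec} gives $r(D,K)\Pi\preceq G_w\preceq\Pi$, and $r(D,K)>0$ by Lemma \ref{lem:poly}. Apply Lemma \ref{lem:kant}.\qed

\paragraph{Proof of Lemma \ref{lem:cert}:}
Let $v$ be the direction with $X'v_k=-U$ for all $k<d$, and put $\xi=v's=U(C_d-\pi_d)$. We first show that $\sigma\xi$ is orthogonal to $s_A$ for every $A\in\A$. For any direction $\tilde v$, equation \eqref{eq:A1} and the zero mean of $\Pi_A\tilde f$ give
\[
\E[\sigma\xi\,\tilde v's_A\mid X,\sigma]=\sigma U\pi_d\,(\Pi_A\tilde f)_d.
\]
This vanishes if $d\notin A$. Otherwise write $\tilde f=f^0(\eta)+U\gamma$, where $\gamma$ is a constant vector with $\gamma_d=0$. The probabilities do not depend on $U$, so averaging over $U$ removes $f^0$. The factor $\pi_d$ cancels the tilt, and \eqref{eq:orth} gives
\[
\E[\sigma\xi\,\tilde v's_A]=-\frac1Z\sum_{k\in A\setminus\{d\}}\gamma_k\,\E_\omega[\sigma\pi_k/\pi(A)]=0.
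\]

Next, $\E[\xi^2\mid X,\sigma]=\pi_dg$. Hence
\[
\E[\xi^2]=\E_\omega[g]/Z,\qquad\E[\sigma\xi^2]=\E_\omega[\sigma g]/Z,\qquad\E[\sigma^2\xi^2]=\E_\omega[\sigma^2g]/Z,
\]
and $\min_\lambda\E[(\xi-\lambda\sigma\xi)^2]=\rho(\omega)\,v'\I v$. For any $\A$-combination, any $c$ and any real $\lambda$, we have $c'v=\E[c'\psi\,\xi]=\E[c'\psi(\xi-\lambda\sigma\xi)]$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cs}
(c'v)^2\le c'Vc\cdot\rho(\omega)\cdot v'\I v.
\end{equation}
For $c=\I v$ we have $c'v=c'\I^{-1}c=v'\I v$, and \eqref{eq:cert} follows.\qed

\medskip
For a nonempty collection $\T$ of nonempty subsets of $[D]$, let $r_K(\T)$ be the largest $r$ for which some function
\begin{equation}\label{eq:Q}
Q(T)=\sum_{J\subseteq T,\ 1\le|J|\le K}c_J
\end{equation}
satisfies $r\le Q(T)\le1$ for all $T\in\T$.

\begin{lemma}\label{lem:dual}
There are random sets $T_+\in\T$ and $T_-\in\T\cup\{\emptyset\}$ such that $\Pr(T_-\ne\emptyset)=r_K(\T)$, and $T_+\cap J$ and $T_-\cap J$ have the same law whenever $|J|\le K$. If $\T$ consists of all nonempty subsets, then $r_K(\T)=r(D,K)$.
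\end{lemma}

\paragraph{Proof of Lemma \ref{lem:dual}:}
The linear program defining $r_K(\T)$ has value in $[0,1]$. Its dual provides nonnegative numbers $\lambda^\pm_T$, $T\in\T$, with
\[
\sum_T\lambda_T^+=1,\qquad\sum_T\lambda_T^-=r_K(\T),\qquad
\sum_{T\supseteq J}\lambda_T^+=\sum_{T\supseteq J}\lambda_T^-\quad(1\le|J|\le K).
\]
Use these as the laws of $T_\pm$, and put the remaining mass of $T_-$ on $\emptyset$. Inclusion--exclusion gives equality of the marginals.

For the last claim, the average of $Q$ over sets of size $t$ is $\sum_Jc_J\binom t{|J|}/\binom D{|J|}$, which is a polynomial satisfying \eqref{eq:r}. Conversely, if $q$ satisfies \eqref{eq:r}, then $q(|T|)$ has the form \eqref{eq:Q}, because $\binom{|T|}j$ counts the subsets of $T$ of size $j$.\qed

\paragraph{Proof of Theorem \ref{thm:main}:}
Put $r=r(D,K)$. Theorem \ref{thm:upper} gives $\eff^*(d,m)\ge\Phi(r)$. For the converse, take $T_\pm$ from Lemma \ref{lem:dual} with all nonempty subsets. Under $\omega$, let $\sigma$ be a fair sign and draw $T$ from the law of $T_\sigma$. Put $\eta_k=\tau$ for $k\in T$ and $\eta_k=-\tau$ for $k\in[D]\setminus T$.

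If $d\in A\in\A_m$, then $\pi_k/\pi(A)$ depends only on the intersection of $T$ with $A\setminus\{d\}$, a set of size at most $K$. So \eqref{eq:orth} holds for every $\tau$. As $\tau\to\infty$, $g\to1\{T\ne\emptyset\}$. Hence $\E_\omega[\sigma g]\to(1-r)/2$ and $\E_\omega[g]\to(1+r)/2$, so that $\rho(\omega)\to\Phi(r)$. Lemma \ref{lem:cert} proves the equality. The model has $p\le D+2=d+1$.

For the claim on individual coefficients, mix into $\omega$ an atom of fixed mass $\delta$ at $\eta=(\tau,\dots,\tau)$, $\sigma=0$. This preserves \eqref{eq:orth}, and for small $\delta$ the limit of $\rho(\omega)$ is below $\Phi(r)+\epsilon/2$. Let $v$ be as in \eqref{eq:cs}, and put $I_0=v'\I v=\E[\pi_d(1-\pi_d)]\le1/Z$. For distinct $k,l<d$,
\[
\frac{\E[\pi_k\pi_l]}{I_0}\ge\E_\omega\Big[\frac{\pi_k\pi_l}{\pi_d}\Big]\ge\frac{\delta e^{2\tau}}{1+De^\tau}\to\infty.
\]
The matrix $\I$ is block diagonal between the coefficients of $U$ and the other coefficients. If $c$ selects the coefficient of $U$ for choice $k_0$, then \eqref{eq:A2} gives
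\[
\frac1{c'\I^{-1}c}=\min\Big\{\sum_{k<l\le d}\E[\pi_k\pi_l](\gamma_k-\gamma_l)^2:\ \gamma_{k_0}=1,\ \gamma_d=0\Big\}.
\]
The choice $\gamma_1=\dots=\gamma_D=1$ gives the value $I_0$. The minimizer must therefore satisfy $\gamma_k\to1$ for every $k<d$. The terms with $l=d$ then show that the minimum is $(1-o(1))I_0$. On the other hand, $c'v=-1$, so \eqref{eq:cs} gives $c'Vc\ge1/(\rho(\omega)I_0)$ for every combination. Taking $\tau$ large completes the proof.\qed

\paragraph{Proof of Corollary \ref{cor}:}
Combine Theorem \ref{thm:main}, Lemma \ref{lem:poly}(ii), and the properties of $\Phi$ in Appendix \ref{app:not}. If $m/\sqrt d$ does not tend to infinity, apply Lemma \ref{lem:poly}(iii) along a subsequence on which it is bounded.\qed

\paragraph{Proof of Theorem \ref{thm:N}:}
(i) Put $\nu=\lceil\log(Nd)\rceil$. If $\nu\ge K$, the claim follows from Corollary \ref{cor}(i). If $40K\nu\ge D$, it is trivial. Otherwise $y=\nu D/(e^2K)$ satisfies $5\nu^2<y<D$. Hence $b=\lfloor y\rfloor$ satisfies $\nu\le b\le D$ and $b\ge5y/6$.

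Draw a uniform subset $B\subseteq[D]$ of size $b$ and an independent fair sign $\sigma_0$. Apply Lemma \ref{lem:dual} to all nonempty subsets of $B$, with degree $\nu$, and draw $T$ from the law of $T_{\sigma_0}$. Put $\eta_k=\tau$ on $T$ and $\eta_k=-\tau$ on $[D]\setminus T$. The law of $\eta$, and hence the model, does not depend on $\A$.

Given $\A$, call $B$ good if $|A\cap B|<\nu$ for every $A\in\A$ that contains $d$. By a union bound,
\[
\Pr(B\text{ is not good})\le N\binom K\nu\Big(\frac bD\Big)^\nu\le N\Big(\frac{eKb}{\nu D}\Big)^\nu\le Ne^{-\nu}\le\frac1d.
\]
Set $\sigma=\sigma_01\{B\text{ is good}\}$. Condition \eqref{eq:orth} holds conditionally on each $B$. With $r=r(b,\nu)\le\nu^2/b$, as $\tau\to\infty$,
\[
\rho(\omega)\to1-\Pr(B\text{ is good})(1-\Phi(r))\le\frac{4\nu^2}b+\frac1d\le(4.8e^2+1)\frac{K\nu}D<\frac{40K\nu}D.
\]
There are finitely many families $\A$, so one value of $\tau$ works for all of them. Apply Lemma \ref{lem:cert}.

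(ii) Put $\nu=\min\{K,\lfloor(\log N)/10\rfloor\}\ge1$ and $j_0=\lfloor K/\nu\rfloor\ge K/(2\nu)$. We first construct weights of small total mass and then sample from them.

Take $R$ from Lemma \ref{lem:poly}(i) with $\delta=j_0/D$, and let $q(t)=R(q_{j_0}(t))$. This polynomial has degree at most $K$. For $t=1,\dots,D$ we have $q_{j_0}(t)\in[\delta,1]$. Since $\tanh^2x\ge\frac12\min\{1,x^2\}$,
\[
r_0\le q(t)\le1,\qquad r_0:=\tfrac12\min\{1,\nu^2j_0/D\}\ge\frac1{2D}.
\]

Write $R(1-x)=\sum_{i=0}^\nu b_ix^i$. Lagrange interpolation at $0,1/\nu,\dots,1$ gives
\[
\sum_i|b_i|\le\sum_{i=0}^\nu\frac{2^\nu\nu^\nu}{i!(\nu-i)!}=\frac{(4\nu)^\nu}{\nu!}\le11^\nu.
\]
Because $\sum_ib_i=R(0)=0$, we have $q=-\sum_{i\ge1}b_i\{1-(1-q_{j_0})^i\}$. Now $q_j(t)$ is the probability that a uniform $j$-subset of $[D]$ meets a fixed set of size $t$. The expression in braces is the corresponding probability for the union of $i$ independent $j_0$-subsets. Conditioning on the size of that union writes it as a convex combination of $q_1,\dots,q_K$. Thus $q=\sum_ja_jq_j$ with $\sum_j|a_j|\le11^\nu$, and the weights \eqref{eq:w} satisfy
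\[
W:=\sum_A|w_A|=\sum_j\frac{d\,|a_j|}{j+1}\le\frac{11^\nu d}2.
\]

Draw $N$ subsets independently with probabilities $|w_A|/W$. Let each draw of $A$ contribute $\operatorname{sign}(w_A)W/N$ to a new weight $\tilde w_A$. Fix $k<l$ and a set $S\subseteq[d]$ containing both. The sum $\sum_{\{k,l\}\subseteq A\subseteq S}(\tilde w_A-w_A)$ is a centered average of $N$ independent variables in $[-W,W]$. By Hoeffding's inequality, its absolute value exceeds $\epsilon_0=1/(8D^2)$ with probability at most
\[
2\exp\Big(-\frac{N\epsilon_0^2}{2W^2}\Big)\le2\exp\Big(-\frac N{32\cdot121^\nu d^6}\Big)\le2e^{-2d}.
\]
Here we used $121^\nu\le\sqrt N$, $\sqrt N\ge d^{11}$ and $d\ge3$. There are at most $d^22^{d-3}$ triples $(k,l,S)$, so for some realization all these sums are at most $\epsilon_0$ in absolute value. Fix that realization.

For every positive $\pi$, equation \eqref{eq:race} now gives
\[
|\langle f,(G_{\tilde w}-G_w)f\rangle|\le\epsilon_0\sum_{k<l}\frac{\pi_k\pi_l(f_k-f_l)^2}{\pi_k+\pi_l}
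=\epsilon_0\sum_{|A|=2}\langle f,\Pi_Af\rangle\le\epsilon_0D\langle f,\Pi f\rangle.
\]
The last step is Lemma \ref{lem:dec} for the polynomial $t$. Since $\epsilon_0D\le r_0/4\le1/8$, we obtain $\frac34r_0\Pi\preceq G_{\tilde w}\preceq\frac98\Pi$. By Lemma \ref{lem:kant}, the efficiency of $\widehat\theta_{\tilde w}$ is at least
\[
\tfrac23r_0\ge\tfrac16\min\{1,K\nu/D\}.
\]
The claim follows from $\nu\ge\min\{K,(\log N)/20\}$.\qed

\begin{lemma}\label{lem:embed}
Let $\mathcal L\subseteq\R^D$ be a linear subspace that contains the constant vectors. Suppose that for every $T\in\T$ some $\zeta^T\in\mathcal L$ equals $1$ on $T$ and is at most $-1$ elsewhere. Then the infimum of $\eff(P,\A_m)$ over models with $p\le\dim\mathcal L+2$ is at most $\Phi(r_K(\T))$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:embed}:}
Put $\zeta^\emptyset=(-1,\dots,-1)$. Let $\sigma$ be a fair sign, draw $T$ from the law of $T_\sigma$ in Lemma \ref{lem:dual}, and put $\eta=\tau\zeta^T$. Let $F(\eta)$ be the vector of all ratios $\pi_k/\pi(A)$ that occur in \eqref{eq:orth} for $\A_m$.

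As $\tau\to\infty$, such a ratio tends to $1/|A\cap T|$ if $k\in T$, and to zero otherwise. This limit depends only on $A\cap T$, so $\E[\sigma F(\eta)]\to0$. Choose $\eta^1,\dots,\eta^{n_0}\in\mathcal L$, independently of $\tau$, whose images under $F$ form a basis of the span of $F(\mathcal L)$. Then
\[
\E[\sigma F(\eta)]=\sum_i\epsilon_i(\tau)F(\eta^i),\qquad\epsilon_i(\tau)\to0.
\]
Add an atom of mass $|\epsilon_i(\tau)|$ at $(\eta^i,-\operatorname{sign}\epsilon_i(\tau))$ for each $i$, and renormalize. The resulting law $\omega$ satisfies \eqref{eq:orth} exactly, and its log-odds lie in $\mathcal L$. The added mass tends to zero, so $\rho(\omega)\to\Phi(r_K(\T))$ as in the proof of Theorem \ref{thm:main}. Apply Lemma \ref{lem:cert}.\qed

\paragraph{Proof of Theorem \ref{thm:p}:}
(i) Let $\T$ consist of the singletons and $[D]$. For $K=1$ we have $Q([D])=\sum_kQ(\{k\})$, so $r_1(\T)\le1/D$. Take $\zeta^{[D]}_k=1$ and $\zeta_k^{\{l\}}=1-2(k-l)^2$. These vectors are quadratic in $k$, so Lemma \ref{lem:embed} applies with $\dim\mathcal L\le3$. Theorem \ref{thm:upper} gives the reverse inequality.

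(ii) Put $h=\lceil m/\epsilon\rceil$. By Bertrand's postulate there is a prime $b$ with $\max\{K,D^{1/h}\}\le b\le4KD^{1/h}$. Choose distinct elements $x_1,\dots,x_D$ of the field $\mathbb F_{b^h}$. Expand $(1,x_k,\dots,x_k^{K-1})$ in a basis over $\mathbb F_b$, and regard the result as an integer vector $\phi_k\in\{0,\dots,b-1\}^{hK}$.

By the Vandermonde determinant, any $K$ of the $\phi_k$ are linearly independent modulo $b$. Therefore, if $z$ is uniform on $\{0,\dots,b-1\}^{hK}$, any $K$ of the residues $z'\phi_k\bmod b$ are independent and uniform. This is the standard construction of limited independence (Joffe, 1974).

Let $\T$ consist of the singletons and all nonempty sets
\[
\{k:z'\phi_k\in\{y_1,\dots,y_K\}\},
\]
where $z$ is an integer vector and the $y_i$ are integers, possibly repeated. For such a set take $\zeta_k=1-2\prod_i(z'\phi_k-y_i)^2$, and treat singletons as in part (i). All these vectors lie in the space $\mathcal L$ spanned by $k$, $k^2$ and the monomials of degree at most $2K$ in $\phi_k$. Hence Lemma \ref{lem:embed} applies with
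\[
p_0=\binom{hK+2K}{2K}+4.
\]

It remains to bound $r=r_K(\T)$. Let $Q$ attain it. For $1\le i\le K$ and $z\in\{0,\dots,b-1\}^{hK}$, put
\[
T(z,i)=\{k:(z'\phi_k\bmod b)<i\}.
\]
Since $0\le z'\phi_k<hKb^2$, this set is a disjoint union of at most $N_0=hK^2b$ level sets of $k\mapsto z'\phi_k$. On unions of these level sets, $Q$ is a multilinear polynomial in their inclusion indicators, of degree at most $K$ and without constant term. Each of its at most $N_0^K$ coefficients is an alternating sum of at most $2^K$ values of $Q$ on unions of at most $K$ level sets. Those values lie in $[0,1]$. Consequently $|Q(T(z,i))|\le(2N_0)^K$.

Let $\bar Q(u)=\sum_Jc_Ju^{|J|}$, with $c_J$ as in \eqref{eq:Q}. By $K$-wise independence, $\bar Q(i/b)=\E_z[Q(T(z,i))]$. Also $\bar Q(0)=0$ and $\bar Q'(0)=\sum_kQ(\{k\})\ge Dr$. Differentiating the Lagrange interpolation formula at the nodes $0,1/b,\dots,K/b$ gives
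\[
Dr\le\bar Q'(0)=b\sum_{i=1}^K\frac{(-1)^{i-1}}i\binom Ki\bar Q(i/b)\le b(4N_0)^K=(4hK^2)^Kb^m.
\]
Since $b^m\le(4K)^mD^\epsilon$, we have $r\le C_1D^{-1+\epsilon}$, where $C_1$ depends only on $m$ and $\epsilon$. Lemma \ref{lem:embed} provides a model with $p\le p_0$ and $\eff(P,\A_m)\le4r+1/d$, which proves the claim.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Begg, C. B., and R. Gray (1984). Calculation of polychotomous logistic regression parameters using individualized regressions. \emph{Biometrika} 71, 11--18.
\item Bogdanov, A., Y. Ishai, E. Viola, and C. Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}.
\item Bogdanov, A., N. S. Mande, J. Thaler, and C. Williamson (2019). Approximate degree, secret sharing, and concentration phenomena. \emph{APPROX/RANDOM}.
\item Buhrman, H., R. Cleve, R. de Wolf, and C. Zalka (1999). Bounds for small-error and zero-error quantum algorithms. \emph{FOCS}.
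\item Fan, Y., Y. Okar, and X. Shi (2024). Iterative distributed multinomial regression. arXiv:2412.01030, revised version.
\item Hastie, T., and R. Tibshirani (1998). Classification by pairwise coupling. \emph{Annals of Statistics} 26, 451--471.
\item Hausman, J., and D. McFadden (1984). Specification tests for the multinomial logit model. \emph{Econometrica} 52, 1219--1240.
\item Huang, X., and E. Viola (2022). Approximate degree, weight, and indistinguishability. \emph{ACM Transactions on Computation Theory} 14.
\item Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Annals of Probability} 2, 161--162.
\item Lindsay, B. G., G. Y. Yi, and J. Sun (2011). Issues and strategies in the selection of composite likelihoods. \emph{Statistica Sinica} 21, 71--105.
\item Linial, N., and N. Nisan (1990). Approximate inclusion-exclusion. \emph{Combinatorica} 10, 349--365.
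\item Ma, Z., and M. Collins (2018). Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. \emph{EMNLP}.
\item McFadden, D. (1978). Modeling the choice of residential location. \emph{Transportation Research Record} 673.
\item Newey, W. K., and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.
\item Nisan, N., and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4, 301--313.
\item Rom, M., and A. Cohen (1995). Estimation in the polytomous logistic regression model. \emph{Journal of Statistical Planning and Inference} 43, 341--353.
\item Titsias, M. K. (2016). One-vs-each approximation to softmax for scalable estimation of probabilities. \emph{Advances in Neural Information Processing Systems} 29. arXiv:1609.07410.
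\item Wu, S., J. Zhou, K. Xu, and H. Wang (2025). Class-distributed learning for multinomial logistic regression with high dimensional features and a large number of classes. \emph{Journal of Computational and Graphical Statistics} 34, 175--186.
\end{list}
\end{document}
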